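\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Cardinality-Minimal Explanations for Monotonic Neural Networks\\ Are Polynomially Inapproximable, Even at Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity has been proposed as a way of making smallest abductive and contrastive explanations of neural predictions efficiently computable. In this paper, we show that it does not even make them efficiently approximable. We first prove that, for some $\delta>0$, the minimum weight of a satisfying assignment of a monotone formula of size $N$ and \emph{depth ten} is NP-hard to approximate within $N^{\delta}$. The same follows for explanations of ten-layer sigmoid networks with non-negative weights. Polynomial hardness for this classical problem was previously known only under the sliding scale conjecture or average-case hypotheses. For networks of unrestricted depth on $n$ features, we then obtain the optimal factor $n^{1-\varepsilon}$ for \emph{every} non-affine, non-decreasing, Lipschitz and polytime-computable activation, including ReLU. Our reductions are deterministic and do not use the PCP theorem.
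\end{abstract}

\section{Introduction}

When a neural model informs a consequential decision, one would like to know which input features are responsible for it, with a guarantee that the answer is correct. Formal explainability offers two such answers. An \emph{abductive} explanation is a set of features whose values force the prediction, and a \emph{contrastive} explanation is a set of features that can be modified so as to overturn it \cite{SCD18,INM19,BMPS20}. Either is useful only when it is short. For general networks, shortest explanations are hard to compute \cite{BMPS20}, and shortest abductive explanations are hard to approximate \cite{BEG25}.

Monotonic models look much more promising. A single evaluation decides whether a set is an explanation, and subset-minimal explanations can be found in polynomial time \cite{MGCIN21}. El Harzli, Cuenca Grau and Horrocks \cite{ECH23} asked whether cardinality-minimal explanations are also within reach. They proved NP-hardness for step activations and proposed a greedy algorithm for continuous ones. That algorithm is not correct in general (see Section~\ref{sec:discussion}), so their question remains: is there a useful activation, or a bound on the depth, for which one can find explanations that are at least reasonably close to the shortest?

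For networks made of AND and OR gates, this is the \emph{Minimum Monotone Satisfying Assignment} (MMSA) problem \cite{GM97,ABMP01}. At depth two it is SET-COVER and has a logarithmic approximation. At every larger constant depth, the best known ratios are polynomial in the size $N$ \cite{CMV23}. Dinur and Safra \cite{DS04} proved NP-hardness within $2^{\log^{1-o(1)}N}$ at depth three. Stronger PCPs \cite{DHK15} improve the $o(1)$ term, but the factor remains subpolynomial. Polynomial hardness follows from the sliding scale conjecture \cite{BGLR93} or from hypotheses on planted dense subgraphs \cite{CNW16,CMV23}. Umans \cite{Uma99} obtained polynomial NP-hardness for circuits that compute a monotone function but may contain negations. A recent account of the problem is given in \cite{GLRZ26}.

In this paper, we prove that MMSA is NP-hard to approximate within a polynomial factor already for formulas of depth ten (Theorem~\ref{th:mmsa}). Hence, so are both kinds of explanation for ten-layer monotonic networks with sigmoid, tanh or clipped ReLU activations. Our proof builds an information-theoretic analogue of the hash-based commitments of cryptography \cite{Mer87,Kil92}: a long string receives a name of logarithmic length, and a constant-depth monotone formula certifies its individual entries. Certifying two different values for one entry requires setting many variables to true.

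We then turn to activations such as ReLU, which cannot clip a sum from above and so do not simulate formulas gate by gate. We show that, for every $\varepsilon>0$ and every non-affine, non-decreasing, Lipschitz and polytime-computable activation, it is NP-hard to tell whether a prediction has an explanation with $n^{\varepsilon}$ of its $n$ features or needs more than $n^{1-\varepsilon}$ of them (Theorem~\ref{th:dichotomy}). Returning all features is an $n$-approximation, and affine activations admit an exact algorithm, so this settles the question for this class of activations at unrestricted depth.

\section{Preliminaries and Background}

In this section, we define the models and problems that we study and state the external results that we use.

\paragraph{Notation.} Logarithms are binary, $[s]=\{1,\ldots,s\}$, and $\mathbf{1}_S$ is the indicator vector of $S$. Two partial functions \emph{agree} at a point if both are defined and equal there. Their \emph{agreement} is the fraction of such points in the ambient set.

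\paragraph{Monotonic networks.} Let $\sigma:\mathbb{R}\to\mathbb{R}$ be non-decreasing. A \emph{monotonic $\sigma$-network} is a composition of layers $\mathbf{x}\mapsto\sigma(\mathbf{W}\mathbf{x}+\mathbf{b})$ with non-negative matrices $\mathbf{W}$ and a scalar output. It predicts $1$ if the output exceeds a given threshold, and $0$ otherwise. Its parameters are rationals written in binary, and its domain is $\{0,1\}^n$ or $[0,1]^n$. We call $\sigma$ \emph{polytime-computable} if $\sigma(z)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of the rational $z$.

\paragraph{Explanations.} A set $S\subseteq[n]$ is an \emph{abductive} explanation for $\mathbf{x}$ if every input that equals $\mathbf{x}$ on $S$ has the same prediction as $\mathbf{x}$. It is a \emph{contrastive} explanation if some input that equals $\mathbf{x}$ outside $S$ has a different prediction. For a non-constant monotonic classifier on either domain, the abductive explanations for $\mathbf{1}$ and the contrastive explanations for $\mathbf{0}$ are both exactly the sets $S$ such that $\mathbf{1}_S$ is classified as $1$.

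\paragraph{Monotone formulas.} These are trees of AND and OR gates of unbounded fan-in whose leaves are unnegated variables. MMSA asks for the least number of true variables in a satisfying assignment.

\paragraph{Hitters.} A \emph{$(\xi,\zeta)$-hitter} on a set $\Omega$ is an indexed family of subsets of $\Omega$ such that each set of density at least $\xi$ is missed by at most a $\zeta$ fraction of the family. If $|\Omega|$ is a power of two, there is an efficiently computable hitter whose sets have size $O(\xi^{-1}\log(1/\zeta))$ and are indexed by all strings of some length $O(\log|\Omega|+\log(1/\zeta))$. It combines pairwise independence with expander walks \cite{Gol11}.

\paragraph{Lossless expanders.} Let $E$ be irreducible of degree $d$ over $\F_q$, and let $h,c$ be positive integers. For a polynomial $f$ over $\F_q$ of degree less than $d$ and $y\in\F_q$, put
\begin{equation}\label{eq:guv}
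H_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<c}\in\F_q^c .
\end{equation}
Guruswami, Umans and Vadhan \cite{GUV09} proved that any $k\le h^c$ distinct such polynomials give at least $k(q-(d-1)(h-1)c)$ distinct pairs $(y,H_y(f))$.

\paragraph{Short lists.} We also use the following standard Johnson-type bound.

\begin{lemma}\label{lem:johnson}
Let $\Lambda$ and $1/\gamma$ be positive integers, and give each element of a finite set $J$ a list of at most $\Lambda$ values. Consider a family of partial functions on $J$ with pairwise agreement at most $\gamma^2/(4\Lambda)$, each taking a listed value on at least a $\gamma$ fraction of $J$. The family has fewer than $2\Lambda/\gamma$ members.
\end{lemma}

\begin{proof}
By inclusion--exclusion, the graphs of $k=2\Lambda/\gamma$ members would contain at least $(k\gamma-k^2\gamma^2/(8\Lambda))|J|>\Lambda|J|$ listed pairs.
\end{proof}

\section{Inapproximability at Constant Depth}\label{sec:depth}

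We reduce from 3SAT. Let $\varphi$ have $M$ variables, with $M$ sufficiently large, and put
\[
\ell=\lceil4\log M\rceil,\qquad L=2^\ell,\qquad \Lambda=2L^2,\qquad \lambda=\log\ell .
\]
Let $\F$ be the field with $L^5$ elements. An object is \emph{small} if its size is $2^{O(\ell)}$, that is, polynomial in $M$. All commitments and schemes below can be written down in polynomial time directly from their descriptions.

\subsection{Monotone Commitments}

As in \cite{DS04}, we group Boolean variables into cells and regard the true variables of a cell as a list of labels.

\begin{definition}\label{def:commitment}
A \emph{commitment} of capacity $s$, depth $D$ and load $T$ has small sets of seeds, names, cells and labels, and a variable $[c,a]$ for each cell $c$ and label $a$. For each seed $\omega$, name $\nu$, position $i\in[s]$ and $a\in\F$, it has a small monotone formula $\Open_\omega(\nu,i,a)$ of depth at most $D$ with an OR at the top. We require the following.
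\begin{itemize}
\item \emph{Locality.} The formulas of any one seed mention at most $T$ cells in total.
\item \emph{Completeness.} For each message $x\in\F^s$ there is an assignment with one true variable per cell under which every seed $\omega$ has a name $\nu$ making $\Open_\omega(\nu,i,x_i)$ true for all $i$.
\item \emph{Binding.} Under any assignment with at most $L$ true variables per cell, all but a $T/L$ fraction of the seeds $\omega$ are \emph{binding}: for all $\nu$ and $i$, at most one $a$ makes $\Open_\omega(\nu,i,a)$ true.
\end{itemize}
\end{definition}

Our goal is capacity $M$ at constant depth. Constant capacity is trivial, since the message can serve as its own name. The first step beyond that uses a graph whose edges split into many induced matchings of linear size, following the construction of Fischer et al.~\cite{FLNRRS02}. We write one entry of the message on each matching, and the name is the resulting weighted adjacency matrix applied to a random vector.

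\begin{lemma}\label{lem:base}
There is a commitment of depth $1$ with capacity and load $s=2^{\lceil\lambda^{0.9}\rceil}$.
\end{lemma}

\begin{proof}
Let $r=8\lceil\lambda^{0.9}\rceil$. By Hoeffding's inequality, a vector in $\{\pm1\}^r$ has inner product above $r/2$ with at most an $e^{-r/8}$ fraction of all such vectors. We can thus greedily choose $b_1,\ldots,b_s\in\{\pm1\}^r$ with $\langle b_i,b_j\rangle\le r/2$ for $i\ne j$. Let $G=\mathbb{Z}_{4r}^r$, so that $|G|=2^{o(\lambda)}\le\sqrt\ell$, and let $t=|G|/16$. Define
\[
A_i=\{u\in G:\langle u,b_i\rangle\bmod 4r\in[0,r/2)\},\qquad B_i=A_i+b_i .
\]
Then $|A_i|=2t$. Modulo $4r$, the inner product with $b_i$ lies in $[r,3r/2)$ on $B_i$, and in $[-r,r)$ on $A_i+b_j$ for $j\neq i$. Therefore
\begin{equation}\label{eq:induced}
(A_i+b_j)\cap B_i=\emptyset\qquad(j\ne i).
\end{equation}

Let $K$ be the field with $2^{\lceil5\ell/t\rceil}$ elements. Since $|K|\ge 2t$ and $|K|^t\ge L^5$, Reed--Solomon codes give maps $E_i:\F\to K^{A_i}$ under which the images of distinct elements differ in more than $t$ coordinates.

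Seeds and names are the functions $G\to K$, of which there are $2^{O(\ell)}$. A cell consists of a position $i$ and a function $G\setminus B_i\to K$. Its labels are the pairs $(a,p)\in\F\times K^{A_i}$. The formula $\Open_\omega(\nu,i,a)$ is the single variable with cell $(i,\omega|_{G\setminus B_i})$ and label $(a,p)$, where
\[
p(u)=\nu(u)-E_i(a)(u)\,\omega(u+b_i)\qquad(u\in A_i).
\]
Each seed mentions $s$ cells.

For completeness, take the name $\nu(u)=\sum_{j:\,u\in A_j}E_j(x_j)(u)\,\omega(u+b_j)$. When $a=x_i$, the vector $p$ consists of the terms with $j\ne i$. By \eqref{eq:induced}, these depend on $\omega$ only outside $B_i$. Hence one label per cell suffices.

For binding, fix a cell $(i,\omega|_{G\setminus B_i})$. If one name opens position $i$ to $a\neq a'$, then two true labels $(a,p)$ and $(a',p')$ of this cell satisfy
\[
p(u)-p'(u)=\big(E_i(a')(u)-E_i(a)(u)\big)\,\omega(u+b_i)\qquad(u\in A_i).
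\]
The restriction $\omega|_{B_i}$ is still uniform, so a given pair does so with probability at most $|K|^{-t}\le L^{-5}$. A union bound over $L^2$ pairs and $s$ positions completes the proof.
\end{proof}

\subsection{Increasing the Capacity}

We enlarge the capacity by composition, in the spirit of \cite{AS98}. The outer object may have names and labels that are too long to enumerate.

\begin{definition}\label{def:scheme}
A \emph{linear scheme} of capacity $s$ and width $w$ has small sets of seeds and registers. Each register has a length, which is at most $w$. For each seed and each $i\in[s]$ there is a test on vectors $y$ with at most $w$ coordinates in $\F$. The test has at most $w$ linear equations and at most $w$ \emph{look-ups}, each specifying a register and a tuple of coordinates of that register's length. It also designates one coordinate as the \emph{value} of $y$, and a tuple of distinct coordinates, whose length does not depend on $i$, as the \emph{digest}.

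Given a list of tuples for each register, $y$ \emph{passes} if it satisfies the equations and every looked-up tuple is in the list of its register. We require the following.
\begin{itemize}
\item \emph{Completeness.} For each $x\in\F^s$ there are singleton lists such that, for every seed, the $s$ tests are passed by vectors with a common digest and with values $x_1,\ldots,x_s$.
\item \emph{Binding.} For any lists of size at most $\Lambda$ and all but a $1/L$ fraction of the seeds, two vectors that pass the same test and have the same digest have the same value.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:compose}
A linear scheme of capacity $s\le L$ and width $w\le L$, together with a commitment of capacity at least $6w^2$, depth $D$ and load $T$, yields a commitment of capacity $s$, depth $D+2$ and load $(s+1)T+5sw^2$.
\end{lemma}

\begin{proof}
For $\kappa\in\F$, define the hash $h_\kappa(t_1,\ldots,t_j)=\sum_{k\le j}t_k\kappa^k$. For each register $R$, each $j$ up to its length and each $\kappa\in\F$, create cells $(R,j)$ and $(R,j,\kappa)$. They are intended to hold the $j$th entry of $R$ and the hash of its first $j$ entries.

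A new seed consists of a seed $\omega$ of the scheme, keys $\boldsymbol\kappa=(\kappa_1,\ldots,\kappa_4)\in\F^4$, and a seed $\omega'$ of the given commitment. Extend a vector $y$ for test $i$ by the running sums of all equations, and by the four hashes of every prefix of every looked-up tuple. The extended vector has at most $6w^2$ entries. For each pair $(\omega,\boldsymbol\kappa)$, create $s+1$ copies of the given commitment on fresh cells. Copy $0$ is intended to commit to the digest and copy $i$ to the extended vector for test $i$, both padded with zeros. All copies are used with seed $\omega'$. The new names are the names of the given commitment.

We now define $\Open(\nu,i,a)$. Fix a further name $\mu$. An \emph{entry} $e$ is a position of the digest, read from copy $0$ under the name $\nu$, or a position of the extended vector, read from copy $i$ under the name $\mu$. Let $\langle e=b\rangle$ be the formula that opens it to $b$, and let $\langle e\ne b\rangle=\bigvee_{b'\ne b}\langle e=b'\rangle$. The following requirements can be written as conditions on at most three entries each: the running sums and hashes are correct, the equations hold, the digest of $y$ equals the one in copy $0$, and the value of $y$ is $a$. Form these clauses:
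\begin{enumerate}
\item $\bigvee_b\langle e=b\rangle$, for each entry $e$;
\item $\bigvee_k\langle e_k\ne b_k\rangle$, for each condition on entries $(e_k)$ and each tuple $(b_k)$ that violates it;
\item $\langle e\ne b\rangle\vee[c,b]$, for each $b\in\F$ and each entry $e$ that is the $j$th coordinate of a look-up in $R$, with $c=(R,j)$, or the hash of its first $j$ coordinates under $\kappa_k$, with $c=(R,j,\kappa_k)$.
\end{enumerate}
Let $\Open(\nu,i,a)$ be the OR over $\mu$ of the AND of these clauses. After merging adjacent ORs, it has depth at most $D+2$. It is small, and the bound on mentioned cells is immediate. The intended labels give completeness.

For binding, fix an assignment with at most $L$ true labels per cell. Let $W_{R,j}$ be the set of $t\in\F^j$ such that $h_\kappa(t)$ is a true label of $(R,j,\kappa)$ for at least a $1/L$ fraction of all $\kappa$. Let $W_{R,0}$ contain only the empty tuple. Distinct tuples have equal hashes for at most a $w/L^5$ fraction of the keys, so $|W_{R,j}|<\Lambda$ by Lemma~\ref{lem:johnson}. Give each register $R$ the list $W_{R,j}$ with $j$ its length. These lists do not depend on the seed. We exclude three events.

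First, the scheme may fail to bind for these lists, which has probability at most $1/L$ over $\omega$. Second, for some register $R$ used by $\omega$ and some $j$, a tuple outside $W_{R,j}$ may extend a member of $W_{R,j-1}$ by a true label of $(R,j)$ and yet have all four hashes true. There are at most $sw^2\cdot2L^3$ tuples to consider, and each succeeds with probability below $L^{-4}$ over $\boldsymbol\kappa$. Third, $\omega'$ may fail to be binding for one of the $s+1$ copies, which has probability at most $(s+1)T/L$. The sum is within the claimed bound.

Suppose that none of these events occurs and that $\Open(\nu,i,a)$ is true, with witness $\mu$. By the first type of clause, each entry opens to exactly one element. By the second type, these elements satisfy all conditions. By the third type and induction on $j$, every looked-up prefix lies in $W_{R,j}$. We obtain a vector that passes test $i$, has value $a$, and has a digest determined by $\nu$. As the scheme binds, $a$ is unique.
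\end{proof}

Our first linear scheme is a hash tree with many short keys.

\begin{lemma}\label{lem:tree}
Let $\beta>0$ be a constant and $k=\lceil\lambda^\beta\rceil$. There is a linear scheme of capacity $2^{k^2}$ and width $2^{O(k\log k)}$.
\end{lemma}

\begin{proof}
Let $d=2^k$ and choose $X\subseteq\F$ of size $q=2^{\lceil\ell/k\rceil}\ge d^2$. Identify the positions with a subgrid of $X^k$ of side $d$, and interpolate the message by a polynomial of degree less than $d$ in each variable. Each axis-parallel line of $X^k$ is a register, intended to hold the $d$ coefficients of the restricted polynomial. There are at most $L^2$ lines. A seed is a sequence of $16k$ elements of $X$, and we write $Y$ for the set of its elements.

For the position $z$, let $\Gamma_j=\{(z_1,\ldots,z_j)\}\times Y^{k-j}$ for $0\le j\le k$. The tested vector has a coordinate for each point of these grids. For each $j\geq1$ and each line in direction $j$ that meets $\Gamma_j$, it also has $d$ coefficients. These are looked up in the register of the line, and equations require them to give the recorded values at the points of the line in $\Gamma_{j-1}\cup\Gamma_j$. The digest consists of the values on $\Gamma_0$, and the value is the one on $\Gamma_k=\{z\}$. Completeness and the width bound are immediate.

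Two distinct polynomials of degree less than $d$ coincide on $Y$ with probability at most $(d/q)^{16k}\le L^{-8}$. Thus, except with probability $L^2\Lambda^2L^{-8}\le1/L$, this happens for no two polynomials in the same list. In that case, two passing vectors that coincide on $\Gamma_{j-1}$ also coincide on $\Gamma_j$. Binding follows by induction.
\end{proof}

\subsection{A Scheme of Full Capacity}

A constant number of applications of Lemma~\ref{lem:tree} only reaches capacity $2^{\lambda^{O(1)}}$. The next scheme closes the gap by a recursion on the rows and columns of a grid. Rows and columns are glued together by a clustering argument reminiscent of \cite{RS97}. At each level, we then prune the possible contents to a short list that does not depend on the seed. This is what allows a single seed of $O(\ell)$ bits to serve all levels.

\begin{lemma}\label{lem:grid}
There is a linear scheme of capacity $M$ and width $2^{O(\lambda^2)}$.
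\end{lemma}

\begin{proof}
\emph{Slices.} Let $d=\ell$ and let $m$ be the least power of two with $d^m\ge M$. Choose $X\subseteq\F$ whose size $q$ is a power of two between $10m^2d$ and $20m^2d$. As $m=O(\ell/\lambda)$ and $q=\ell^{O(1)}$, the set $X^m$ is small. Identify the positions with distinct points of a subgrid of side $d$, and interpolate the message by a polynomial $f$ of degree less than $d$ in each variable.

Split $[m]$ recursively into halves. For each interval $I$ so obtained, including $[m]$, a \emph{slice} of direction $I$ and height $\log|I|$ is a subset of $X^m$ obtained by fixing the coordinates outside $I$. We identify it with $X^I$. Slices of height $0$ are \emph{lines}. If $I$ has halves $I_1,I_2$, the slice is $X^{I_1}\times X^{I_2}$, and its rows $\{u\}\times X^{I_2}$ and columns $X^{I_1}\times\{v\}$ are slices of the next lower height. The number $Q$ of slices is $2^{O(\ell)}$. For $P\subseteq X^m$, let $P_I$ be its projection to $X^I$.

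Put $\eta_j=4^jd/q$, which is at most $1/10$ for $j\le\log m$. Put $\xi=\eta_0/100$ and $\zeta=1/(32\Lambda^2Q)$. Fix a $(\xi,\zeta)$-hitter $(Z^\rho)_{\rho\in J}$ on $X^m$, with $J$ small and $|Z^\rho|=\ell^{O(1)}$. Its projections are hitters with the same parameters. Inside a slice of positive height, write $G^\rho=Z^\rho_{I_1}\times Z^\rho_{I_2}$, which contains $Z^\rho_I$.

\medskip\noindent\emph{The scheme.} Each line is a register, intended to hold the values of $f$ on it. For each slice $H$ of positive height and each $\rho\in J$, a register $(H,\rho)$ is intended to hold the values of $f$ on $G^\rho\subseteq H$. A seed is a member $Y\subseteq J$ of a $(1/2,\zeta')$-hitter on $J$, where $\zeta'=2^{-O(\ell)}$ is fixed below. The set of seeds is small and $|Y|=O(\ell)$.

For the position $z$, put $P=\{z\}\cup\bigcup_{\rho\in Y}Z^\rho$. The test \emph{visits} $X^m$. Whenever it visits a slice of positive height, it also visits the rows $u\in P_{I_1}$ and the columns $v\in P_{I_2}$ of that slice. The tested vector $y$ has one coordinate for each point lying on a visited line. By induction on the height, these points include $P_I$ in every visited slice, and $P_{I_1}\times P_{I_2}$ in those of positive height.

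On each visited line, equations require $y$ to have degree less than $d$, and $y$ is looked up in the register of the line. For every other visited slice $H$ and each $\rho\in Y$, the restriction of $y$ to $G^\rho$ is looked up in $(H,\rho)$. The value is $y(z)$, and the digest is the restriction of $y$ to $\bigcup_{\rho\in Y}Z^\rho$. Completeness holds by taking $y$ to be a restriction of $f$. At most $(2|P|)^{1+\log m}$ slices are visited, so the width is $2^{O(\lambda^2)}$.

\medskip\noindent\emph{Decoding the lists.} Fix lists of size at most $\Lambda$. Without reference to the seed, we define for each slice $H$ of height $j$ a family $W_H$ of partial functions on $H$ such that
\begin{equation}\label{eq:invariant}
|W_H|\le4\Lambda,\quad\text{and distinct members of $W_H$ have agreement at most $\eta_j$.}
\end{equation}
We say that $\rho$ \emph{separates} $H$ if no two distinct members of $W_H$ agree on all of $Z^\rho_I$.

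For a line, take the listed functions of degree less than $d$. Now let $H$ have height $j\ge1$. Put $\eta=\eta_{j-1}$, and write $W_u$ and $W^v$ for the families of row $u$ and column $v$. Take any $\rho$ that separates all rows and columns of $H$, and any $\alpha$ in the list of $(H,\rho)$. Define successively:
\begin{itemize}
\item for $v\in Z^\rho_{I_2}$, the member $\bar c_v\in W^v$ with $\bar c_v(u)=\alpha(u,v)$ for all $u\in Z^\rho_{I_1}$;
\item for every $u$, the member $r_u\in W_u$ with $r_u(v)=\bar c_v(u)$ for all $v\in Z^\rho_{I_2}$;
\item for every $v$, the member $c_v\in W^v$ with $c_v(u)=r_u(v)$ for all $u\in Z^\rho_{I_1}$.
\end{itemize}
All equalities require both sides to be defined. By separation, at most one member qualifies in each case, and we use the empty function if none does. We call $\pi=(r,c)$ a \emph{candidate}. There are at most $\Lambda|J|$ candidates. Let $g_\pi(u,v)$ be the common value of $r_u(v)$ and $c_v(u)$ where these agree, and leave it undefined elsewhere. Call $\pi$ \emph{coherent} if $g_\pi$ is defined on at least a $1-\xi$ fraction of $H$.

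We claim that, for coherent candidates $\pi=(r,c)$ and $\pi'=(r',c')$,
\begin{equation}\label{eq:cluster}
\text{if $g_\pi$ and $g_{\pi'}$ have agreement above $3\eta$, then $c_v=c'_v$ for at least $98\%$ of all $v$.}
\end{equation}
Let $a$ be the fraction of rows with $r_u=r'_u$, and $b$ the fraction of columns with $c_v\ne c'_v$. The agreement of $g_\pi$ and $g_{\pi'}$ is at most $a+\eta$, so $a>2\eta$. Where such a row meets such a column, $c_v$ and $c'_v$ agree, provided that both $g_\pi$ and $g_{\pi'}$ are defined there. Hence $ab-2\xi\le\eta b$, which gives $b\le2\xi/\eta\le1/50$ and proves \eqref{eq:cluster}.

Choose a maximal set of coherent candidates whose functions $g_\pi$ have pairwise agreement at most $3\eta$, and call its members \emph{representatives}. By \eqref{eq:cluster}, every coherent candidate shares at least $98\%$ of its columns with a representative. For a representative $\pi=(r,c)$, define a partial function $\hat g_\pi$ row by row. Its row $u$ is the member of $W_u$ having agreement at least $0.6$ with $v\mapsto c_v(u)$, and is empty if there is none. There is at most one such member, since two would have agreement at least $0.2>\eta$.

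This member is $r_u$ whenever $g_\pi$ is defined on at least $60\%$ of row $u$, which fails for at most a $2.5\xi$ fraction of the rows. Thus $\hat g_\pi$ and $g_\pi$ have agreement at least $1-3.5\xi$. Distinct representatives therefore give functions $\hat g_\pi$ with agreement at most $3\eta+7\xi\le\eta_j$.

Finally, we prune. Say that $\hat g_\pi$ is \emph{listed at} $\rho$ if it is defined on $G^\rho$ and its restriction is in the list of $(H,\rho)$. Let $W_H$ consist of those $\hat g_\pi$ that are listed at no fewer than half of all $\rho\in J$. By the hitter property, two distinct functions $\hat g_\pi$ agree on all of $G^\rho$ for at most a $\zeta$ fraction of the $\rho$. Lemma~\ref{lem:johnson} with $\gamma=1/2$ gives $|W_H|<4\Lambda$, establishing \eqref{eq:invariant}.

\medskip\noindent\emph{Good seeds.} Consider the following subsets of $J$, where (b)--(d) range over all slices of positive height:
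\begin{itemize}
\item[(a)] the $\rho$ that separate every slice;
\item[(b)] for each incoherent candidate $\pi$, the $\rho$ such that $g_\pi$ is undefined somewhere on $G^\rho$;
\item[(c)] for each candidate $(r,c)$, each row $u$, and each member of $W_u$ having agreement below $0.9$ with $v\mapsto c_v(u)$, the $\rho$ such that these two functions fail to agree somewhere on $Z^\rho_{I_2}$;
\item[(d)] for each representative $\pi$ with $\hat g_\pi\notin W_H$, the $\rho$ at which $\hat g_\pi$ is not listed.
\end{itemize}
Each has density at least $1/2$. For (a), this holds because $Q(4\Lambda)^2\zeta\le1/2$. For (b) and (c) it is the hitter property, and for (d) it holds by definition. The number of these sets has a bound $2^{O(\ell)}$ that depends on neither the lists nor $\zeta'$. We can therefore fix $\zeta'$ so that $Y$ meets all of them, except with probability $1/L$.

\medskip\noindent\emph{Binding.} Fix such a seed and a passing vector $y$. We show by induction on the height that, in each visited slice $H$, some member of $W_H$ agrees with $y$ on all of $P_I$. This is clear for lines.

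For a higher slice, induction gives $r^*_u\in W_u$ and $c^*_v\in W^v$ with
\[
r_u^*(v)=y(u,v)=c_v^*(u)\qquad(u\in P_{I_1},\ v\in P_{I_2}).
\]
Take $\rho\in Y$ from (a). The restriction of $y$ to $G^\rho$ is listed, so it defines a candidate $\pi=(r,c)$. Uniqueness in the three steps of its definition gives $\bar c_v=c_v^*$ for $v\in Z^\rho_{I_2}$, then $r_u=r_u^*$ for $u\in P_{I_1}$, and then $c_v=c_v^*$ for $v\in P_{I_2}$. Hence $g_\pi$ is defined on $P_{I_1}\times P_{I_2}$, and $\pi$ is coherent by (b). By (c), each $r_u^*$ has agreement at least $0.9$ with $v\mapsto c_v(u)$.

Let $\pi'=(r',c')$ be a representative sharing at least $98\%$ of its columns with $\pi$. Each $r_u^*$ has agreement at least $0.88$ with $v\mapsto c'_v(u)$, and so it is row $u$ of $\hat g_{\pi'}$. Thus $\hat g_{\pi'}$ agrees with $y$ on $P_{I_1}\times P_{I_2}\supseteq P_I$. In particular, it is listed at every element of $Y$, so it belongs to $W_H$ by (d). This completes the induction.

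Two vectors passing the same test therefore agree on $P$ with members of $W_{X^m}$. If their digests are equal, these members are equal by (a), and so are the two values at $z$.
\end{proof}

\subsection{Hardness for Formulas and Shallow Networks}

We can now prove our main result.

\begin{theorem}\label{th:mmsa}
There is a constant $\delta>0$ such that MMSA for monotone formulas of depth $10$ and size $N$ is NP-hard to approximate within $N^\delta$.
\end{theorem}

\begin{proof}
Start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:compose} three times, as follows.
\begin{center}
\begin{tabular}{llll}
Scheme & Width $w$ & Resulting capacity & Depth\\\hline
\rule{0pt}{3ex}(Lemma~\ref{lem:base}) & & $\ge2^{\lambda^{0.9}}$ & 1\\
Lemma~\ref{lem:tree}, $\beta=0.8$ & $2^{O(\lambda^{0.8}\log\lambda)}$ & $\ge2^{\lambda^{1.6}}$ & 3\\
Lemma~\ref{lem:tree}, $\beta=1.5$ & $2^{O(\lambda^{1.5}\log\lambda)}$ & $\ge2^{\lambda^{3}}$ & 5\\
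Lemma~\ref{lem:grid} & $2^{O(\lambda^2)}$ & $M$ & 7
\end{tabular}
\end{center}
In each row, $6w^2$ is below the preceding capacity. The final load is $T=M\cdot2^{O(\lambda^3)}\le M^2$. Let $\Omega$ be the final set of seeds. Writing literals as $x_i=a$ with $a\in\{0,1\}$, put
\[
\Phi=\bigwedge_{\omega\in\Omega}\ \bigvee_\nu\ \bigwedge_{C\in\varphi}\ \bigvee_{(x_i=a)\in C}\Open_\omega(\nu,i,a).
\]
After merging adjacent ORs, $\Phi$ has depth $10$.

It remains to weight the cells. Discard those that no seed mentions. For every other cell $c$, let $w(c)$ be the number of seeds that mention it, rounded up to a power of two, and make $w(c)$ copies of its variables. For $0\le t<\max_cw(c)$, let $\Phi_t$ be $\Phi$ using copy $t\bmod w(c)$ of each cell $c$. We output $\bigwedge_t\Phi_t$, which still has depth $10$ and has size $M^{O(1)}$. Let $k=\sum_cw(c)\le2T|\Omega|$.

If $\varphi$ is satisfiable, completeness gives a satisfying assignment of weight at most $k$.

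Conversely, take a satisfying assignment of weight at most $Mk$. Let $l_t(c)$ be the number of true variables in the copy of $c$ used by $\Phi_t$. The average over $t$ of $\sum_cw(c)l_t(c)$ is the weight of the assignment, so this sum is at most $Mk$ for some $t$. Fix this $t$. At most $Mk/L$ seeds mention a cell with $l_t(c)>L$. Make all variables of these cells false. At most $T|\Omega|/L$ seeds then fail to be binding. Since $(2M+1)T<L$, some seed is binding and unaffected by the change. Its conjunct in $\Phi_t$ is true, so one name opens a partial assignment that satisfies every clause of $\varphi$.

We have obtained a gap of $M$, which is at least $N^\delta$ for a constant $\delta>0$.
\end{proof}

Call a non-decreasing $\sigma$ \emph{saturating} if it tends to distinct rational limits at $\pm\infty$, with error $O(1/|z|)$. The logistic sigmoid, tanh and clipped ReLU are saturating.

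\begin{corollary}\label{cor:shallow}
For every saturating $\sigma$ there is $\delta>0$ such that smallest abductive and contrastive explanations for ten-layer monotonic $\sigma$-networks of size $N$ are NP-hard to approximate within $N^\delta$.
\end{corollary}

\begin{proof}
By absorbing an affine map into the following layer or the threshold, we may assume that the limits are $0$ and $1$. Arrange a formula of size $N_0$ from Theorem~\ref{th:mmsa} in ten layers, inserting unary gates where needed. Replace an OR gate by $\sigma(cN_0(\sum_iy_i-\frac12))$, and an AND gate of fan-in $k$ by $\sigma(cN_0(\sum_iy_i-k+\frac12))$. For a large enough constant $c$, induction shows that on Boolean inputs every neuron is within $1/(4N_0)$ of its gate. With threshold $1/2$, the network computes the formula.
\end{proof}

\section{Optimal Inapproximability for Non-Affine Activations}

In this section, we allow arbitrary depth and obtain the optimal ratio. For $y\in[0,1]$ and $x\in\{0,1\}$ we have $\relu(y+x-1)=xy$. A monotonic ReLU network can thus pass a signal through a gate controlled by an input feature, and it can average signals. This suffices to test reachability, so we first prove hardness for a path problem. The parameters of Section~\ref{sec:depth} are no longer in force.

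\subsection{Paths with Few Labels}

Gaps have previously been created with dispersers by Umans \cite{Uma99} and with hash families by Marx \cite{Mar13}. Here, a path carries only a constant number of hashes of a running sum.

\begin{theorem}\label{th:path}
Let $\varepsilon>0$. Consider layered directed acyclic graphs of in-degree at most $7$ that contain an $s$--$t$ path and in which each arc carries one of $n$ labels. It is NP-hard to distinguish those in which some $s$--$t$ path uses at most $n^\varepsilon$ distinct labels from those in which every such path uses more than $n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-CNF formula, and index the coordinates of $\F_2^d$ by its $d$ literal occurrences. For each variable, form the set containing the indicator vector of its positive occurrences and that of its negative occurrences. For each clause, form the set of the seven non-zero vectors supported on its occurrences. Call these sets $A_1,\ldots,A_p$. Then $\varphi$ is satisfiable if and only if there are $a_j\in A_j$ with $\sum_ja_j=0$.

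Fix a large constant $c$. Let $g$ be the least power of two exceeding $\max(8,c,d,p)$, and put
\[
h=g^c,\qquad q=g^{c+4},\qquad K=h^c,\qquad C=c^2+2.
\]
Regard $z\in\F_2^d$ as a polynomial of degree less than $d$ and define $H_y(z)$ by \eqref{eq:guv}. The irreducible polynomial can be found in deterministic polynomial time \cite{Sho90}. The map $H_y$ is additive, because $h$ is a power of the characteristic. The labels are the triples in $[p]\times\F_q\times\F_q^c$, so $n=pq^{c+1}$.

For each $(y_1,\ldots,y_C)\in\F_q^C$, build a block with vertices $(j,u_1,\ldots,u_C)$, where $0\le j\le p$ and $u_i\in\F_q^c$. For each $a\in A_j$, join $(j-1,u_1,\ldots,u_C)$ to $(j,u_1',\ldots,u_C')$, where $u_i'=u_i+H_{y_i}(a)$, by a directed path of $C$ arcs labelled $(j,y_i,u_i')$ for $i\in[C]$. The entrance of the block is $(0,0,\ldots,0)$ and its exit is $(p,0,\ldots,0)$. Connect all blocks in series from $s$ to $t$. The graph has polynomial size.

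If $\sum_ja_j=0$, follow $a_1,\ldots,a_p$ in every block. This uses only the $pq$ labels $(j,y,H_y(a_1+\cdots+a_j))$.

Conversely, suppose that an $s$--$t$ path uses a set $S$ of at most $K$ labels. Let $W_0=\{0\}$. For $j\in[p]$, let $W_j$ contain those $z$ with $(j,y,H_y(z))\in S$ for at least $q/g$ values of $y$. We have $|W_j|<K$. Otherwise, $K$ of its members would give at least $Kq(1-g^{-2})$ distinct labels by the expansion bound, of which at most $Kq(1-g^{-1})$ lie outside $S$, leaving more than $K$ in $S$.

Choose a block at random, and consider the following events:
\begin{itemize}
\item for $j\in[p]$ and $z\in(W_{j-1}+A_j)\setminus W_j$, all labels $(j,y_i,H_{y_i}(z))$ lie in $S$;
\item for a non-zero $z\in W_p$, all $H_{y_i}(z)$ are zero.
\end{itemize}
Each has probability at most $g^{-C}$; for the second kind, this holds because $z$ has fewer than $d$ roots. There are at most $8pK<g^C$ events, so some block avoids them all. In that block, the path selects vectors $a_j\in A_j$, and induction gives $a_1+\cdots+a_j\in W_j$. As the path reaches the exit, all hashes of the full sum vanish. The sum is therefore zero, and $\varphi$ is satisfiable.

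Finally, $pq\le g^{c+5}$ and $K=g^{c^2}$, while $g^{(c+4)(c+1)}\le n\le g^{(c+4)(c+1)+1}$. For large $c$, this gives $pq\le n^\varepsilon$ and $K\ge n^{1-\varepsilon}$. If the graph has no $s$--$t$ path at all, then $\varphi$ is unsatisfiable, and we output a single path with $n$ distinct labels instead.
\end{proof}

\subsection{From Paths to Networks}

Fix a non-decreasing, Lipschitz, polytime-computable $\sigma$. A \emph{gadget} is a function of one real variable computed by $\sigma$-layers followed by an affine map, all with non-negative weights. For now we allow real parameters. A \emph{$(B,B')$-rectifier} is a gadget that maps $[-B,0]$ into $[-1/14,0]$ and $[1,B]$ into $[1,B']$.

\begin{lemma}\label{lem:rectifier}
\emph{(a)} If $\sigma$ is convex and not affine, then for each integer $B\ge2$ there is a $(B,2B)$-rectifier whose parameters can be computed to $k$ binary places in time polynomial in $k$ and $\log B$.
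\emph{(b)} If $\sigma$ is neither convex nor concave, there is a $(29,2)$-rectifier with rational parameters.
\end{lemma}

\begin{proof}
(a) Write $s(R)=(\sigma(z_0+R)-\sigma(z_0))/R$. Choose rationals $z_0$ and $R_0>0$ such that the left derivative of $\sigma$ at $z_0$ is $\gamma s(R_0)$, with $s(R_0)>0$ and $\gamma<1$. Choose a positive integer $r=O(\log B)$ with $\gamma^rB\le1/14$. The function $s$ is non-decreasing and bounded. Hence some $R=R_0(2B)^i$ with $i=O(r)$ has $s(2BR)\le2^{1/(2r)}s(R)$, and approximate evaluation finds one with $s(2BR)\le2^{1/r}s(R)$. Put
\[
\tau(z)=\frac{\sigma(z_0+Rz)-\sigma(z_0)}{R\,s(R)} .
\]
By convexity, $\gamma z\le\tau(z)\le0$ for $z\le0$, and $z\le\tau(z)\le2^{1/r}z$ for $1\le z\le2B$. The $r$th iterate of $\tau$ is the required rectifier.

(b) We first find a gadget $G$ with a \emph{peak}: three points of differentiability of which the middle one has strictly the largest derivative. Suppose that $\sigma$ itself has no peak. Since it is Lipschitz and not concave, there are $u<u'$ with $\sigma'(u)<\sigma'(u')$. The absence of a peak makes $\sigma'$ non-decreasing from $u'$ on, wherever it exists. So $\sigma'$ has a finite limit $\beta_+>\sigma'(u)$ at $+\infty$. Symmetrically, it has a finite limit $\beta_->\sigma'(v)$ at $-\infty$, for some $v$. For almost every large $R$, the gadget $G(z)=\sigma(u+R+z)+\sigma(v-R+z)$ has a peak at $-R,0,R$: its derivatives there approach $\sigma'(u)+\beta_-$, $\beta_++\beta_-$ and $\beta_++\sigma'(v)$.

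A peak gives $u_1<a<b<u_4$ such that the supremum $\mu$ of the chord slopes of $G$ within $[a,b]$ exceeds the slopes over $[u_1,a]$ and $[b,u_4]$. For $[u_2,u_3]\subseteq[a,b]$, the slopes over $[u_1,u_2]$ and $[u_3,u_4]$ are then below $\mu$ by a fixed amount. We can thus choose $[u_2,u_3]$ with a slope exceeding both. For $m>0$ slightly below that slope, $\psi(z)=G(z)-mz$ satisfies
\[
\max(\psi(u_2),\psi(u_4))<\min(\psi(u_1),\psi(u_3)).
\]
A Lipschitz function on a compact interval takes almost every value finitely often, and it has only countably many local extreme values. Hence there is $\theta$ in this gap such that $\psi-\theta$ has finitely many zeros in $[u_1,u_4]$, all of them sign changes. Its first three zeros $p_0<p_1<p_2$ are fixed points of the non-decreasing map $F=(G-\theta)/m$, with $F(z)<z$ on $(p_0,p_1)$ and $F(z)>z$ on $(p_1,p_2)$. The iterates of $F$ therefore converge to $p_0$ on $[p_0,p_1)$ and to $p_2$ on $(p_1,p_2]$, uniformly on compact subsets.

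Precede a high iterate by an increasing affine map that sends $1/2$ to $p_1$ and $[-29,29]$ into $[p_0,p_2]$. Follow it by the affine map that sends $p_0$ to $-1/28$ and $p_2$ to $3/2$. This is a rectifier with room to spare, so its parameters can be made rational.
\end{proof}

\begin{theorem}\label{th:dichotomy}
Let $\sigma$ be non-decreasing, Lipschitz, polytime-computable and not affine, and let $\varepsilon>0$. Given a monotonic $\sigma$-network on $n$ features and an input, it is NP-hard to distinguish whether some explanation has at most $n^\varepsilon$ features or every explanation has more than $n^{1-\varepsilon}$. This holds for both abductive and contrastive explanations.
\end{theorem}

\begin{proof}
First assume that $\sigma$ is not concave. Take a graph from Theorem~\ref{th:path}, with $s$ in layer $0$, and introduce a feature $x_i$ for each label $i$. On a Boolean input, call a vertex or arc \emph{reached} if it lies on a path from $s$ all of whose labels have $x_i=1$.

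Put $B_0=1$. For layer $j\ge1$, Lemma~\ref{lem:rectifier} supplies a $(14B_{j-1}+1,B_j)$-rectifier $R_j$, with $B_j=28B_{j-1}+2$ in case (a) and $B_j=2$ in case (b). Set $y_s=1$. For an arc $e$ into layer $j$ with tail $u$ and label $i$, and for a vertex $v\ne s$, set
\[
y_e=R_j\big(2y_u+14B_{j-1}(x_i-1)\big),\qquad y_v=\sum_{e\text{ into }v}y_e .
\]
By induction on $j$, we have $y_e\in[1,B_j]$ if $e$ is reached, and $y_e\in[-1/14,0]$ otherwise. Likewise, $y_v\in[1/2,7B_j]$ if $v$ is reached, and $y_v\in[-1/2,0]$ otherwise.

Choose rationals $a<b$ with $\sigma(a)<\sigma(b)$. The features can be carried from layer to layer, since $x=(\sigma(a+(b-a)x)-\sigma(a))/(\sigma(b)-\sigma(a))$ for $x\in\{0,1\}$. All affine maps are absorbed into the following layer. The output is $\sigma(a+2(b-a)y_t)$, with a fixed rational threshold strictly between $\sigma(a)$ and $\sigma(b)$. This network predicts $1$ exactly when $t$ is reached, with a constant margin. Its size and the logarithm of its largest parameter are polynomially bounded. As $\sigma$ is Lipschitz, rounding the parameters to polynomially many bits, keeping weights non-negative, preserves all Boolean predictions. The claim now follows from Theorem~\ref{th:path}, using the inputs $\mathbf{1}$ and $\mathbf{0}$.

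If $\sigma$ is concave, apply this construction to the convex activation $-\sigma(-z)$, obtaining an output function $F$. Then $-F(\mathbf{1}-\mathbf{x})$ is the output of a monotonic $\sigma$-network with the same weights. With the threshold negated, it has the same explanations at the complementary inputs.
\end{proof}

\section{Discussion and Further Implications}\label{sec:discussion}

Theorems 3 and 4 of \cite{ECH23} state that ranking features by their individual effect yields cardinality-minimal explanations for all continuous, non-decreasing, almost everywhere differentiable activations. A counterexample is
\[
\relu\big(\relu(x_1)+3\,\relu(x_2+x_3-1)\big)
\]
with threshold $2$. For the contrastive query at $\mathbf{0}$ and the abductive query at $\mathbf{1}$, the ranking puts $x_1$ first and so selects all three features, although $\{2,3\}$ suffices. The error lies in Lemma 1 of that paper, which asserts that the gradient has a fixed direction. In its inductive step, this direction may differ between hidden neurons. The ranking algorithm is correct when the activation is affine, since the output is then an affine function of the features. By Theorem~\ref{th:dichotomy}, no other activation in our class admits any polynomial-time exact algorithm, unless P $=$ NP.

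The size of a smallest contrastive explanation is the number of features that an adversary must modify to change a prediction. Corollary~\ref{cor:shallow} and Theorem~\ref{th:dichotomy} therefore apply equally to estimating this measure of robustness.

Theorem~\ref{th:mmsa} also has consequences outside machine learning. Reading AND as series composition and OR as parallel composition turns a formula into an undirected graph with labelled edges, in which a set of labels connects the terminals exactly when it satisfies the formula. Exchanging the two compositions does the same for disconnecting the terminals by deleting labels. Hence Minimum Label Path \cite{HMS07} and Minimum Label Cut \cite{ZCTZ11} are NP-hard to approximate within a polynomial factor, even on series-parallel graphs.

\section{Conclusion and Future Work}

We have shown that monotonicity does not make short explanations approximable. Polynomial factors are NP-hard at depth ten, and the trivial ratio is essentially optimal at unrestricted depth for every non-affine activation in a broad class.

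Several questions remain. The exponent in Theorem~\ref{th:mmsa} is very small, and we do not know whether $n^{1-\varepsilon}$ is NP-hard at constant depth. Our ReLU networks have polynomial depth, and polynomial NP-hardness for shallow ones is left open. Finally, our composition relies on alternation, so it neither settles MMSA at depth three nor proves the sliding scale conjecture.

\end{document}
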